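\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\qos}{\mathsf{q}}
\newcommand{\BW}{\mathsf{BW}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\ORP}{\textit{ORP}}

\title{A Counting Proof for Optimal Replica Placement in Homogeneous Trees
with QoS, Bandwidth Limits and the Closest Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of placing as few identical servers as possible in a
tree network, under the \textit{Closest} policy, with hop limits for the clients
and bandwidth limits on the links. We give a short proof of Rehn-Sonigo's theorem
that the two-phase algorithm \ORP{} solves this problem. The algorithm is taken
with one necessary correction: bandwidth is tested at all vertices, and not only
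at the leaves. The three kinds of constraint are written as one inequality, and a
single count of replicas replaces both exchange arguments of the original proof.

\medskip\noindent
\textbf{Keywords:} replica placement, trees, \textit{Closest} policy, QoS,
bandwidth, dynamic programming.
\end{abstract}

\section{Introduction}

The subject of this paper is the choice of server locations in a fixed rooted
tree. Clients at the leaves send requests toward the root, and some of the other
vertices receive a replica of a database. Under the \textit{Closest} policy, a
request is answered by the first replica it meets. All replicas have the same
capacity, each link has a bandwidth, and each client bounds the number of hops
its requests may travel, which is its Quality of Service (QoS). The
\textsc{Replica Placement} problem asks for a smallest set of replicas that
respects all these limits.

Several variants have been solved. Kundu and Misra~\cite{KM} split a weighted
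tree into the fewest subtrees of bounded weight, by working upward and cutting
off the heaviest children of each overloaded vertex. Cidon et al.~\cite{CKS} and
Tang and Xu~\cite{TX} give dynamic programs for the \textit{Closest} policy, with
communication costs and with QoS respectively. Benoit et al.~\cite{BRR} compare
access policies, and show that the problem is NP-complete when servers differ in
capacity and cost.

The work nearest to ours is that of Liu, Lin and Wu~\cite{LLW}, who treat
identical servers with hop limits, and that of Rehn-Sonigo~\cite{RS}, who adds
bandwidths and clients that cannot hold a replica. The main theorem
of~\cite{RS} states that the resulting algorithm, \textbf{Optimal Replica
Placement} (\ORP), is optimal. Its proof, the only one we know of, has two
stages. An exchange argument taken from~\cite{LLW} first provides an optimal
solution in a normal form. A second exchange argument then rebuilds this
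solution, level by level, until it becomes the output of \ORP. Both stages rely
on the tables of the algorithm being the optima of certain subproblems.

We prove the theorem with neither stage. We take an arbitrary solution, leave it
unchanged, and at each vertex mark the children whose subtrees hold more replicas
than the algorithm counted for them. The marked children form a choice that was
open to the algorithm, and each of them costs the solution an extra replica. This
is the whole lower bound. It uses only the recurrences that define the tables, so
no subproblems have to be introduced. Capacity, QoS and bandwidth enter through a
single inequality, and leaves need no separate case.

The algorithm and its tables are due to~\cite{LLW,RS}. Comparing solutions first
by their size and then by the load they pass upward is a familiar idea for the
greedy method of~\cite{KM}. The fact that a spare replica is best used at the top
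of its subtree underlies the exchange argument of~\cite{LLW}, as presented
in~\cite{RS}, and it motivates our marking. Our contribution is the direct proof,
which relies on no result from these papers.

One correction is needed. The formulas printed in~\cite{RS} test each leaf
against the bandwidths, but never test the combined flow of several leaves. Read
literally, they can overload a link (Section~\ref{sec:ex2}). By \ORP{} we mean
the algorithm with this test made at every vertex, as the verbal definitions
in~\cite{RS} require. Our proof also shows that the literal version is optimal
whenever its output respects the bandwidths.

Section~\ref{sec:notations} fixes the model. Section~\ref{sec:algo} describes the
two phases with an example, bounds the running time, and ends with the proof of
optimality (Section~\ref{sec:opt}). Section~\ref{sec:conclusion} concludes.

\section{Notations}
\label{sec:notations}

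Let $T$ be a tree with root $r$. Its vertices are either \emph{clients}, which
are leaves and cannot hold a replica, or \emph{nodes}, which can. The set of
nodes is $\NN$, and $\ch(v)$ is the set of children of $v$. A link $l$ has
bandwidth $\BW(l)\ge0$, and every replica has capacity $W>0$.

A vertex $v$ issues $w(v)\ge0$ requests. If $w(v)>0$, it has an integer range
$\qos(v)\ge0$; otherwise we put $\qos(v)=\infty$. In~\cite{RS} only clients issue
requests, but a preprocessing step merges sibling clients and may absorb them
into their parent. Since we let nodes issue requests as well, everything below
applies with or without that step.

Given a set of replicas $R\subseteq\NN$, the requests of $v$ go to its
\emph{server}, the first vertex of $R$ on the path from $v$ (included) to $r$.
The set $R$ is a \emph{solution} if every $v$ with $w(v)>0$ has a server within
$\qos(v)$ hops, no server gets more than $W$ requests, and no link $l$ carries
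more than $\BW(l)$. A solution of minimum size is \emph{optimal}.

\section{The Placement Algorithm \ORP}
\label{sec:algo}

Following~\cite{RS}, we give $r$ a parent $r^+\notin\NN$, which issues no
requests and is joined to $r$ by a link of bandwidth $0$. From now on, vertices
are those of this extended tree.

\subsection{Terminology}

We write $t(v)$ for the set consisting of $v$ and its descendants, and
$t'(v)=t(v)\setminus\{v\}$. The vertex $i$ hops above $v$ is $a(v,i)$. In a pair
$(v,i)$, the index runs from $0$ to the distance between $v$ and $r^+$.

For $R\subseteq\NN$, let $d_R(v)$ be the least $i\ge0$ with
$a(v,i)\in R\cup\{r^+\}$. The \emph{flow} $f_R(v)$, the number of requests that
reach $v$, is determined by
\begin{equation}\label{eq:flow}
  f_R(v)=w(v)+\sum_{c\in\ch(v)\setminus R}f_R(c).
\end{equation}
For $i\le\qos(v)$, the \emph{budget} $B(v,i)$ is the minimum of $W$ and the
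bandwidths of the $i$ links between $v$ and $a(v,i)$. For $i>\qos(v)$, it is $0$.
Thus $B(v,i)$ is non-increasing in $i$, and
\begin{equation}\label{eq:valid}
  R\text{ is a solution}\iff
  f_R(v)\le B(v,d_R(v))\ \text{ for every vertex } v.
\end{equation}
Indeed, in a solution the requests that reach $v$, if there are any, all travel
on to the server $a(v,d_R(v))$, and $d_R(v)\le\qos(v)$. This gives the
inequality. Conversely, the inequality bounds the load of $v$ when $v\in R$, and
the traffic on the link above $v$ when $v\notin R$; the link above a replica is
unused. When $w(v)>0$ it also forces a positive budget, so $a(v,d_R(v))$ is
within range and is not $r^+$.

\subsection{Phase 1: Computing the tables from the leaves up}
\label{sec:phase1}

The entry $C(v,i)$, called the \emph{contribution}, is the flow that the
algorithm plans at $v$ if the server is $i$ hops above $v$. A \emph{choice} at
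$v$ is a set $S\subseteq\ch(v)\cap\NN$ of children to be given a replica. It
leaves the load
\[
  \sigma(v,i,S)=w(v)+\sum_{c\in\ch(v)\setminus S}C(c,i+1).
\]
Each vertex $v$ is processed after its children, as follows.
\begin{enumerate}
\item Let $k(v)$ be the least size of a choice $S$ with
  $\sigma(v,0,S)\le B(v,0)$. If there is no such choice, \emph{fail}.
\item For each $i$, let $e(v,i)$ consist of the $k(v)$ children $c\in\NN$ with
  the largest values $C(c,i+1)$, ties being broken arbitrarily. This set
  minimizes $\sigma(v,i,\cdot)$ among the choices of size $k(v)$.
\item For each $i$, let $C(v,i)=\sigma(v,i,e(v,i))$ if this value is at most
  $B(v,i)$, and $C(v,i)=\infty$ otherwise.
\item Let $m(v)=k(v)+\sum_{c\in\ch(v)}m(c)$.
\end{enumerate}
By the definition of $k(v)$, the value $C(v,0)$ is finite.

\paragraph{Relation to the wording of \cite{RS}.}
There, $e(v,i)$ is built by a loop that adds the heaviest children until the load
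meets a threshold, and $C(v,i)$ is finite only if the loop succeeds after exactly
$k(v)$ steps. The printed threshold at non-leaf vertices is $W$, and our
correction replaces it by $B(v,i)$. The loop is then equivalent to the rules
above. To see this, note that $C(v,i)$ is non-decreasing in $i$, by induction from
the leaves: as $i$ grows, loads can only rise and budgets can only fall. Hence a
choice with $|S|<k(v)$ has
$\sigma(v,i,S)\ge\sigma(v,0,S)>B(v,0)\ge B(v,i)$, and the loop never succeeds
early. Both wordings therefore give the same $C$ and, with the same tie-breaking,
the same $e(v,i)$ wherever $C(v,i)$ is finite. The proof of
Theorem~\ref{th:main} shows that no other set $e(v,i)$ is used.

\subsection{An example for Phase 1}
\label{sec:ex1}

Let $W=5$. The children of $r$ are a client $z$ and a node $u$. The children of
$u$ are a client $p$ and two leaf nodes $x$ and $y$, each of which has absorbed a
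client. The link from $u$ to $r$ has bandwidth $\beta$, and the other links of
$T$ have bandwidth $5$. Table~\ref{tab:ex} gives the requests, the ranges and the
results for $\beta=4$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|ccc|}
\hline
$v$ & $x$ & $y$ & $p$ & $z$ & $u$ & $r$ & $r^+$\\
\hline
$w(v)$    & 3 & 2 & 1 & 1 & 0 & 0 & 0\\
$\qos(v)$ & 2 & 1 & 2 & 1 & $\infty$ & $\infty$ & $\infty$\\
\hline
$k(v)$    & 0 & 0 & 0 & 0 & 1 & 0 & 1\\
$m(v)$    & 0 & 0 & 0 & 0 & 1 & 1 & 2\\
$C(v,0)$  & 3 & 2 & 1 & 1 & 3 & 5 & 0\\
$C(v,1)$  & 3 & 2 & 1 & 1 & 4 & $\infty$ & \\
$C(v,2)$  & 3 & $\infty$ & 1 & $\infty$ & $\infty$ & & \\
$C(v,3)$  & $\infty$ & $\infty$ & $\infty$ & & & & \\
\hline
\end{tabular}
\caption{Data and results of Phase 1 for $\beta=4$.}
\label{tab:ex}
\end{table}

Six requests are issued below $u$, so $k(u)=1$. Which child is chosen depends on
the index: $e(u,0)=\{x\}$, but $e(u,1)=\{y\}$, because $r$ is out of the range of
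$y$. If $\beta=3$ instead, the load $\sigma(u,1,\{y\})=4$ exceeds $B(u,1)$. Then
$C(u,1)=\infty$, $e(r,0)=\{u\}$ and $m(r^+)=3$.

\subsection{Phase 2: Placing the replicas from the root down}

This phase is that of~\cite{LLW,RS}. It consists of the call
\textsc{Place}$(r^+,0)$ to the following procedure.
\begin{quote}
\textsc{Place}$(v,i)$: put replicas on the vertices of $e(v,i)$. Then, for each
child $c$ of $v$, call \textsc{Place}$(c,0)$ if $c\in e(v,i)$, and
\textsc{Place}$(c,i+1)$ if not.
\end{quote}
Let $A$ be the resulting set of replicas. Every vertex $v$ is visited once, with
index $d_A(v)$, so
\begin{equation}\label{eq:output}
  A\cap\ch(v)=e(v,d_A(v)).
\end{equation}

\subsection{An example for Phase 2}
\label{sec:ex2}

We continue the example of Section~\ref{sec:ex1}. For $\beta=4$, the vertex $u$ is
visited with index $1$, and $A=\{r,y\}$. For $\beta=3$, it is visited with index
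$0$, and $A=\{r,u,x\}$.

The case $\beta=3$ shows that the correction is necessary. The leaves $x$ and $p$
each pass the bandwidth test on their own, so the printed threshold $W$ keeps
$C(u,1)=4$. The output is then $\{r,y\}$, which sends four requests over a link
of bandwidth three.

\subsection{Complexity}

Let $N$ be the number of vertices, and let $L\ge1$ be an integer bounding all
finite ranges. For $i>L$, a vertex that issues requests has $C(v,i)=\infty$. By
induction from the leaves, every $C(v,i)$ with $i>L$ is then $0$ or $\infty$ and
does not depend on $i$. So we compute the tables only for $i\le L+1$, and read
any larger index as $L+1$. Each pair $(v,i)$ costs one sort of the children of
$v$ and a constant-time update of the budget. Phase~2 is linear. The total is
$O(LN\log N)$ operations, as in~\cite{RS}.

\subsection{Optimality}
\label{sec:opt}

We first compare the tables with an arbitrary solution.

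\begin{theorem}\label{th:count}
Let $R$ be a solution. Then Phase~1 does not fail, and for every vertex $v$:
\begin{enumerate}
\item[(a)] $|R\cap t'(v)|\ge m(v)$;
\item[(b)] if equality holds in (a), then $C(v,i)\le f_R(v)$ for
  $0\le i\le d_R(v)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the order of Phase~1. Suppose that (a) and (b) hold for all children of
$v$, if it has any, and let
\[
  S=\{c\in\ch(v) : |R\cap t(c)|>m(c)\}.
\]
The subtree of a client holds no replica, so $S$ is a choice at $v$. A child
$c\notin S$ satisfies
\[
  m(c)\le|R\cap t'(c)|\le|R\cap t(c)|\le m(c).
\]
Hence (b) applies to $c$, and $c\notin R$, so that $d_R(c)=d_R(v)+1$. With
\eqref{eq:flow} and \eqref{eq:valid}, we get for every $i\le d_R(v)$
\begin{equation}\label{eq:key}
  \sigma(v,i,S)\le w(v)+\sum_{c\in\ch(v)\setminus S}f_R(c)
  \le f_R(v)\le B(v,d_R(v))\le B(v,i).
\end{equation}
The case $i=0$ shows that Phase~1 does not fail at $v$, and that $|S|\ge k(v)$.
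Therefore
\[
  |R\cap t'(v)|=\sum_{c\in\ch(v)}|R\cap t(c)|
  \ge|S|+\sum_{c\in\ch(v)}m(c)\ge m(v),
\]
which is (a). Equality forces $|S|=k(v)$, and then
$\sigma(v,i,e(v,i))\le\sigma(v,i,S)$. By \eqref{eq:key}, this load is within the
budget $B(v,i)$ and is at most $f_R(v)$, which is (b).
\end{proof}

\begin{theorem}\label{th:main}
Consider an instance of \textsc{Replica Placement} with the Closest policy, a
common capacity $W$, hop limits and link bandwidths. If it has a solution, then
\ORP, with the bandwidth test of Section~\ref{sec:phase1}, returns an optimal
one. Otherwise Phase~1 fails.
\end{theorem}

\begin{proof}
Suppose that Phase~1 does not fail, and put $g(v)=C(v,d_A(v))$. Going down from
$r^+$, we see that every $g(v)$ is finite: either $d_A(v)=0$, or, by
\eqref{eq:output}, $g(v)$ is a term of the finite sum that gives $g$ at the parent
of $v$. Rule~3 and \eqref{eq:output} now yield
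\[
  g(v)=w(v)+\sum_{c\in\ch(v)\setminus A}g(c)\le B(v,d_A(v)).
\]
So $g=f_A$ by \eqref{eq:flow}, and $A$ is a solution by \eqref{eq:valid}. Its size
is $\sum_v k(v)=m(r^+)$.

Thus Phase~1 must fail if there is no solution. If there is one,
Theorem~\ref{th:count} shows that Phase~1 does not fail, and that every solution
has at least $m(r^+)=|A|$ replicas.
\end{proof}

\paragraph{Remark.}
The two proofs use the budgets only through \eqref{eq:valid} and their
monotonicity in $i$. The formulas printed in~\cite{RS} amount to raising $B(v,i)$
to $W$ at all non-leaf vertices, which preserves monotonicity. They therefore
return a smallest set satisfying these weaker inequalities, and this set is
optimal for the original problem whenever it respects the bandwidths.

\section{Conclusion}
\label{sec:conclusion}

We have reproved that \ORP, with bandwidth tested at every vertex, places a
minimum number of identical servers in a tree under the \textit{Closest} policy
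with hop and bandwidth limits. For this purpose QoS and bandwidth are constraints
of the same kind: each bounds the flow at a vertex, and the bound can only tighten
as the server moves away. Optimality then follows from counting the children below
which a solution spends an extra replica.

\end{document}
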